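\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\usepackage{enumitem}
\usepackage[breaklinks=true,colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\newtheorem{pr}[tm]{Proposition}
\newtheorem{co}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}
\newtheorem{ex}[tm]{Example}
\newtheorem{re}[tm]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\U}{\mathbf U}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title[Finitely dependent fields that are not factors of i.i.d.]{Graph-dependence beyond independence:\\ Finitely dependent fields that are not factors of i.i.d.}
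\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct invariant graph-dependent random fields that cannot be generated equivariantly from independent variables. On every finitely generated group that contains the direct product of two non-amenable groups and the lamplighter group, there is an invariant, finitely dependent, binary field that is not a factor of i.i.d. With a larger finite alphabet, any given Cayley graph of the group can serve as the dependency graph. The fields can be chosen with conditional probabilities bounded away from zero. The obstruction is a strong failure of concentration, which we show cannot occur under forest-dependence. The corresponding question of Lyons for regular trees is not settled here.
\end{abstract}

\maketitle

\section{Introduction}

A dependency graph records which groups of random variables are independent, but it does not say where the dependence comes from. In most applications there is an underlying independent family, and each variable is a function of a few of its members. It is a basic question whether the definition allows anything essentially different.

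The question is relevant to concentration. Janson's inequality for sums \cite{janson} needs only the graph. McDiarmid's inequality for Lipschitz functions \cite{mcdiarmid} carries over directly when an underlying independent family is given, and Paulin \cite{paulin} asked whether the graph alone is enough. It is enough for forests \cite{zhang,zlww}. In this note we show that on certain Cayley graphs a graph-dependent field need not come from independent variables by any equivariant rule, however long its range.

All graphs below are countable and locally finite. A \emph{field} on a countable set $V$ is a family $\X=(X_v)_{v\in V}$ of random variables, each with finitely many values, and $\X_S=(X_v)_{v\in S}$. A function of $\X$ is \emph{local} if it depends on finitely many coordinates. Two vertex sets \emph{touch} if they intersect or some edge has one end in each.

\begin{df}[Dependency graph]
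A field $\X$ on $V(G)$ is \emph{$G$-dependent} if $\X_S$ and $\X_T$ are independent whenever $S$ and $T$ do not touch. It is \emph{finitely dependent} if, for some $r$, they are independent whenever the distance between $S$ and $T$ exceeds $r$.
\end{df}

It suffices to check finite sets $S$ and $T$. The forest inequality, in the case of equal Lipschitz coefficients, implies the following.

\begin{tm}[Zhang \cite{zhang}]
Let $G$ be a forest on $n$ vertices and let $\X$ be $G$-dependent. If changing one coordinate changes $f$ by at most $1$, then $\P(f(\X)-\E f(\X)\ge t)\le\exp(-t^2/(2n))$ for all $t>0$.
\end{tm}

Any field on a countable set is some function of independent variables. The question has content when the rule is required to be the same at every vertex. Let $\Gamma$ be a finitely generated group with identity $e$. Its Cayley graphs are taken with respect to finite generating sets, with edges $\{\gamma,\gamma\sigma\}$. Finite dependence does not depend on the choice of Cayley graph. The group acts on configurations by $(\gamma\x)_{\gamma'}=x_{\gamma^{-1}\gamma'}$, and a field on $\Gamma$ is \emph{invariant} if this action preserves its law.

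\begin{df}[Factor of i.i.d.]
Let $\U=(U_\gamma)_{\gamma\in\Gamma}$ be independent and uniform on $[0,1]$. A field on $\Gamma$ is a \emph{factor of i.i.d.} if it has the law of $(\varphi(\gamma^{-1}\U))_{\gamma\in\Gamma}$ for some measurable $\varphi$. It is a \emph{block factor} if $\varphi$ can be taken to depend on finitely many coordinates.
\end{df}

Block factors are invariant and finitely dependent. The converse fails already on $\Z$, see \cite{agkv,bgm,hl}. However, these examples are factors of i.i.d.\ by a theorem of Smorodinsky \cite{smorodinsky}, and the same is true on all amenable groups.

\begin{tm}[Spinka \cite{spinka}]\label{spinka}
On a finitely generated amenable group, every invariant finitely dependent field is a factor of i.i.d. The factor can be taken finitary, that is, almost surely each value is determined by finitely many of the independent variables.
\end{tm}

Lyons \cite{lyons} asked whether every invariant finitely dependent process on a regular tree is a factor of i.i.d. The question makes sense on every non-amenable transitive graph; see also the open problems in \cite{spinka}. To our knowledge no counterexample was known on any graph or group. We give counterexamples on a class of non-amenable groups, so the conclusion of Theorem~\ref{spinka} fails in general, even without the word ``finitary''.

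\section{Results}

We first state the counterexample. We then describe the failure of concentration behind it and compare it with the case of forests.

\subsection{Fields that are not factors of i.i.d.}

Let $L=(\bigoplus_\Z\Z_2)\rtimes\Z$ be the lamplighter group. A field has \emph{uniformly finite energy} if the conditional probability of each symbol at each vertex, given all other coordinates, is almost surely at least some constant $c>0$.

\begin{tm}\label{main}
Let $\Gamma$ be a finitely generated group with a subgroup $\Gamma_0\cong H_1\times H_2\times L$, where $H_1$ and $H_2$ are non-amenable. Let $G$ be a Cayley graph of $\Gamma$. For each of the following two properties, there is an invariant field on $\Gamma$ that has this property, has uniformly finite energy, and is not a factor of i.i.d.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The field is $\{0,1\}$-valued and finitely dependent.
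\item The field takes values in a finite set and is $G$-dependent.
\end{enumerate}
\end{tm}

\begin{ex}
The theorem applies to $F_2\times F_2\times L$, where $F_2$ is the free group of rank two. It also applies to $\mathrm{SL}_6(\F_2[t,t^{-1}])$, which contains a product of three copies of $\mathrm{SL}_2(\F_2[t,t^{-1}])$. The latter group is non-amenable, and its elements
$\left(\begin{smallmatrix}t&0\\0&t^{-1}\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ generate a copy of $L$.
\end{ex}

One may ask for invariance under all automorphisms of the graph.

\begin{co}
There are a connected vertex-transitive graph $G$ and a $G$-dependent field with values in a finite set, whose law is invariant under $\operatorname{Aut}(G)$ and which is not an $\operatorname{Aut}(G)$-equivariant factor of i.i.d.\ variables on the vertices.
\end{co}
\begin{proof}
Leemann and de la Salle \cite{ls} proved that every finitely generated group that is not virtually abelian has a Cayley graph whose only automorphisms are the left translations. Apply Theorem~\ref{main}(b) to such a Cayley graph of $F_2\times F_2\times L$.
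\end{proof}

\subsection{Statistics that survive sparse changes}

We identify a random subset $W$ of $\Gamma$ with its indicator field. If $W$ is invariant, its \emph{density} is $\P(e\in W)$. The next theorem produces events of a fixed probability that cannot be entered or left by changing a typical sparse set of coordinates.

\begin{tm}\label{robust}
Let $\Gamma$ and $G$ be as in Theorem~\ref{main}. For each of the properties \textup{(a)} and \textup{(b)}, there are an invariant field $\X$ with this property, a constant $\eps_0\in(0,1)$, and local functions $\xi_1,\xi_2,\ldots:\mathcal X\to\{0,1\}$ on the support $\mathcal X$ of the law of $\X$, such that the following hold for every $j$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\P(\xi_j(\X)=1)=2^{-22}$.
\item Let $W_1,W_2,W_3$ be random subsets of $\Gamma$, coupled in any way, each of which is a factor of i.i.d.\ of density at most $\eps_0$. With probability at least $1-2^{-j}$, all $\x,\x'\in\mathcal X$ that agree outside $W_1\cup W_2\cup W_3$ satisfy $\xi_j(\x)=\xi_j(\x')$.
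\end{enumerate}
\end{tm}

In particular, let $W$ contain each vertex independently with probability $\eps_0$, independently of $\X$. Then
\[
\E\Var\big(\xi_j(\X)\mid W,\X_{\Gamma\setminus W}\big)\le2^{-j},
\]
although $\Var\xi_j(\X)$ is a positive constant. This is impossible on forests, by the observation that underlies the coupling in \cite{zhang}.

\begin{pr}\label{forest}
Let $G$ be a forest, let $\X$ be $G$-dependent, and let $f$ be local. Let $W$ contain each vertex independently with probability $\eps$, independently of $\X$. Then
\[
\E\Var\big(f(\X)\mid W,\X_{V(G)\setminus W}\big)\ge\eps^2\Var f(\X).
\]
\end{pr}

\section{Proofs}

We outline the argument first. We construct a code that stores one field in another. It keeps the alphabet, the invariance and the form of the dependency graph, and it halves the density of a sparse set of changes. The code has two parts. The first uses $H_1$ and $H_2$ to add redundancy. It reduces the density of changes by as large a factor as we wish, while making the symbols only $24$ times longer. The second uses $L$ to restore the length of the symbols, and increases the density of changes by only an absolute constant factor. Iterating the code gives Theorem~\ref{robust}. Theorem~\ref{main} follows because no function of independent variables can be that insensitive to resampling.

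Several ingredients are borrowed. We use secret sharing by polynomials \cite{shamir,bm}. Condition (S3) below is modelled on the brambles of Seymour and Thomas \cite{st}. A self-similar tower of error-correcting simulations is the scheme of G\'acs \cite{gacs}, and towers of factor maps over non-amenable groups were used by Bowen \cite{bowen}. Playing a small resampling against the spectral gap of commuting non-amenable subgroups is in the spirit of Popa \cite{popa}.

\subsection{Sharing along a dependency graph}

Let $G$ and $G'$ be graphs. A \emph{scheme} for a vertex $v$ of $G'$ turns a value $y$ into random \emph{shares} $(Z_{v,x})_{x\in B_v}$, where $B_v\subseteq V(G)$ is finite. It also declares some subsets of $V(G)$ \emph{qualified} for $v$. We consider the following conditions.
\begin{enumerate}[label=(S\arabic*)]
\item For each fixed $y$, the shares are dependent according to the induced subgraph $G[B_v]$.
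\item If $S$ is not qualified for $v$, the joint law of the shares in $S$ does not depend on $y$.
\item If $v$ and $v'$ are equal or adjacent in $G'$, every set qualified for $v$ touches every set qualified for $v'$.
\end{enumerate}

\begin{lm}\label{share}
Assume \textup{(S1)--(S3)}, and assume that each vertex of $G$ lies in finitely many sets $B_v$. Let $\Y$ be $G'$-dependent. Given $\Y$, apply the schemes independently to the values $Y_v$, and let $X_x=(Z_{v,x})_{v:\,x\in B_v}$. Then $\X$ is $G$-dependent.
\end{lm}
\begin{proof}
Let $S$ and $T$ be finite sets that do not touch. Let $S'$ be the set of $v$ for which $S$ is qualified, and define $T'$ likewise. By (S1), $\X_S$ and $\X_T$ are conditionally independent given $\Y$. By (S2), their conditional laws depend only on $\Y_{S'}$ and on $\Y_{T'}$, respectively. By (S3), $S'$ and $T'$ do not touch, so $\Y_{S'}$ and $\Y_{T'}$ are independent. Hence $\X_S$ and $\X_T$ are independent.
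\end{proof}

We use three kinds of scheme.

\smallskip\noindent\emph{Writing on a clique.} If $B_v$ is a clique, any shares satisfy (S1). They satisfy (S2) if the qualified sets are those meeting $B_v$.

\smallskip\noindent\emph{Additive sharing.} Let $B_v$ be connected and let $y$ lie in a finite abelian group. The shares are uniform subject to having sum $y$, and the qualified sets are those containing $B_v$. The shares in a proper subset of $B_v$ are independent and uniform, which gives (S2). It also gives (S1), since two non-empty sets that do not touch cannot cover a connected set.

\smallskip\noindent\emph{Polynomial sharing.} Let $4$ divide $N$, and let $t_1,\ldots,t_N$ be distinct elements of a finite field $\F$. To share $y\in\F^{N/4}$, take a polynomial of degree less than $3N/4$ whose top $N/4$ coefficients form $y$ and whose other $N/2$ coefficients are independent and uniform. Its values at $t_1,\ldots,t_N$ are the $N$ shares. Any $N/2$ shares are independent and uniform, and any $3N/4$ shares determine $y$. If $N/4$ divides $l$, a vector in $\F^l$ is shared block by block, with shares in $\F^{4l/N}$.

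\subsection{Two facts about independent variables}

Both parts of the next lemma are standard; for the second, compare \cite{ln}. We write $\lambda$ for the left regular representation.

\begin{lm}\label{iid}
Let $h(\U)$ be square integrable.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Obtain $\U'$ from $\U$ by resampling each coordinate independently with probability $\eta$. Then $\Cov(h(\U),h(\U'))\le(1-\eta)\Var h(\U)$, and $\E(h(\U)-h(\U'))^2\to0$ as $\eta\to0$.
\item Let $a_1,\ldots,a_N$ lie in a subgroup $H$ of $\Gamma$, and suppose that $N^{-1}\sum_i\lambda(a_i)$ has norm at most $\rho$ on $\ell^2(H)$. Then $\Var\big(N^{-1}\sum_ih(a_i^{-1}\U)\big)\le\rho^2\Var h(\U)$.
\end{enumerate}
\end{lm}
\begin{proof}
Take an orthonormal basis of $L^2[0,1]$ containing the constant $1$. Finite products of its elements, evaluated at distinct coordinates, form an orthonormal basis for the functions of $\U$. A product with $d$ non-constant factors is an eigenfunction of $h\mapsto\E[h(\U')\mid\U]$ with eigenvalue $(1-\eta)^d$. This gives (i).

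The group $H$ permutes the non-constant products with finite stabilizers. Each orbit therefore spans a copy of $\ell^2(H/K)$ with $K$ finite, which is a subrepresentation of $\ell^2(H)$. This gives (ii).
\end{proof}

\subsection{A self-similar family of graphs}

For $n\ge1$, let $D_n$ be the set of finitely supported functions $c:\Z\setminus I\to\Z_2$, where $I$ ranges over the intervals of $n$ integers. We call $I$ the \emph{window} of $c$. Two elements of $D_n$ are adjacent if their windows differ by a shift of one and they agree on their common domain. This is a model of the Diestel--Leader graph, see \cite{woess}. The group $L$ acts transitively on $D_n$ by shifting and by adding lamp configurations. The stabilizer of $c$ consists of the $2^n$ lamp configurations supported in its window.

Write $c^-$, $c^+$ and $\hat c$ for the restrictions of $c$ obtained by lengthening its window by $11$ at the left end, at the right end, and at both ends. For $m>22$, $c\in D_{m+1}$ and $u\in D_m$, put
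\begin{gather*}
K(c)=\{u'\in D_m: u'\text{ extends }c^-\text{ or }c^+\},\\
J(u)=\{c'\in D_{m+1}:u\in K(c')\},\qquad
\Phi(u)=\{d\in D_{m-22}:\hat d=u\}.
\end{gather*}
These definitions commute with the action of $L$.

\begin{lm}\label{lamp}
Let $c,c'\in D_{m+1}$ and $u\in D_m$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The set $K(c)$ is connected. It intersects $K(c')$ if $\hat c$ and $\hat c'$ are equal or adjacent.
\item $|K(c)|\le26\cdot2^{12}$, $|J(u)|\le26\cdot2^{11}$ and $|\Phi(u)|=2^{22}$.
\item The stabilizer of any $d\in\Phi(u)$ fixes every element of $J(u)$ and of $\Phi(u)$.
\end{enumerate}
\end{lm}
\begin{proof}
(i) The extensions of $c^-$ in $D_m$ form a connected set. Indeed, starting from any of them, slide its window to the left end of the window of $c^-$, and then to the right end. On the way right we may write arbitrary values, so we can reach any prescribed extension whose window is rightmost. The same holds for $c^+$.

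By symmetry, assume that the window of $c'$ is that of $c$ shifted to the right by $0$ or $1$. The common domain of $c^-$ and $(c')^+$ is the common domain of $\hat c$ and $\hat c'$, so they agree there. Their windows intersect in an interval of length at least $m$. Hence they have a common extension in $D_m$. This proves the second claim, and taking $c'=c$ proves the first.

(ii) The window of $c^-$ has length $m+12$. An interval of length $m$ has $13$ positions in it, and each leaves $12$ values free. Conversely, given $u$, there are $13$ choices for the window of $c^-$. Each determines $c^-$, and then $2^{11}$ choices remain for $c$. The same counts hold for $c^+$. The size of $\Phi(u)$ is clear.

(iii) All elements of $\Phi(u)$ have the same window as $d$. If $c\in J(u)$, the window of $u$ lies in that of $\hat c$. Shortening both by $11$ at each end shows that the window of $d$ lies in that of $c$.
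\end{proof}

We now bring in $H_1$ and $H_2$. By Kesten's theorem \cite{kesten}, a non-amenable group has a finite symmetric subset $A$ for which $|A|^{-1}\sum_{a\in A}\lambda(a)$ has norm less than $1$. By listing all products of a fixed large number of elements of such a set, and then repeating the lists, we obtain $a_1,\ldots,a_N\in H_1$ and $b_1,\ldots,b_N\in H_2$ with $4\mid N$ and
\begin{equation}\label{gap}
\Big\|\frac1N\sum_i\lambda(a_i)\Big\|\le2^{-26},\qquad
\Big\|\frac1N\sum_j\lambda(b_j)\Big\|\le2^{-26}.
\end{equation}
The lists may contain repetitions, and we always count indices rather than elements. Let $\Sigma_1$ consist of $e$ and all $a_i^{\pm1}$ and $a_i^{-1}a_{i'}$. Define $\Sigma_2$ from the $b_j$ in the same way. Fix a finite field $\F$ with at least $N$ elements, and put $k=N^2$.

Let $V_n=(H_1\times H_2)\times D_n$. The group $\Gamma_0$ acts on $V_n$ from the left, transitively and with stabilizers of order $2^n$. For $v=(g,c)\in V_n$ and $a\in H_1\times H_2$, write $va=(ga,c)$ and $\hat v=(g,\hat c)$. We define two $\Gamma_0$-invariant graphs on $V_n$.
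\begin{itemize}
\item In $P_n$, distinct vertices $(g,c)$ and $(g',c')$ are adjacent if $c=c'$ and $g^{-1}g'\in\Sigma_1\cup\Sigma_2$, or if $g=g'$ and $c,c'$ are adjacent in $D_n$.
\item In $G_n$, distinct vertices $v$ and $v'$ are adjacent if $\hat v$ and $\hat v'$ are equal or adjacent in $P_{n+22}$.
\end{itemize}
Call an edge of $G_n$ \emph{horizontal} if it changes the $H_1$-coordinate. Since $H_1$ and $H_2$ commute, right multiplication by $H_2$ preserves the horizontal edges, and right multiplication by $H_1$ preserves all the other edges.

\subsection{The code}

By an \emph{encoder} we mean a random map between configuration spaces with two properties. First, its transition kernel commutes with $\Gamma_0$. Second, each output symbol is a function of finitely many input symbols and finitely many of a countable family of independent finite-valued choices. An output is \emph{possible} for an input if it arises from some values of these choices. The set of pairs formed by an input and a possible output is compact.

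For $W\subseteq V_n$, define
\begin{gather*}
R(W)=\{v:va_i\in W\text{ for more than }N/12\text{ indices }i\},\\
C(W)=\{v:vb_j\in W\text{ for more than }N/12\text{ indices }j\},\\
\alpha(W)=R(W)\cup C(W)\cup C(R(W)).
\end{gather*}

\begin{lm}[Redundancy]\label{protect}
There is an encoder from $(\F^k)^{V_n}$ to $(\F^{24k})^{V_n}$ that preserves $G_n$-dependence and has the following property. If $\z,\z'$ are possible outputs for $\y,\y'$ and agree outside $W_1\cup W_2\cup W_3$, then $\y,\y'$ agree outside $\alpha(W_1)\cup\alpha(W_2)\cup\alpha(W_3)$.
\end{lm}
\begin{proof}
Form a graph $A$ on $V_n\times\{1,2,3\}$ as follows. Join $(v,3)$ to $(v,1)$ and to $(v,2)$. For each edge $vv'$ of $G_n$, join $(v,2)$ to $(v',2)$ if the edge is horizontal, and join $(v,1)$ to $(v',1)$ otherwise. Share the input symbol at $v$ additively over the path $\{v\}\times\{1,2,3\}$. The paths of adjacent vertices touch. So, by Lemma~\ref{share}, a $G_n$-dependent input gives an $A$-dependent field with values in $\F^k$.

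Next we pass from $A$ back to $G_n$ by polynomial sharing.
\begin{enumerate}[label=(\arabic*)]
\item The symbol at $(v,1)$ is shared among $va_1,\ldots,va_N$. A set $S$ is qualified if $va_i\in S$ for more than $N/2$ indices $i$. In this case we say that $S$ \emph{holds the row of $v$}.
\item The symbol at $(v,2)$ is shared among $vb_1,\ldots,vb_N$. A set $S$ is qualified if $vb_j\in S$ for more than $N/2$ indices $j$.
\item The symbol at $(v,3)$ is shared into $N$ pieces, and the $j$th piece is shared in turn among $vb_ja_1,\ldots,vb_ja_N$. A set is qualified if it holds the row of $vb_j$ for more than $N/2$ indices $j$.
\end{enumerate}
Each vertex receives $N$ shares of length $4k/N$ from (1), the same from (2), and $N^2$ shares of length $16k/N^2$ from (3). Listed by type and by the indices $i,j$, they form an element of $\F^{24k}$. This defines an encoder.

We check the hypotheses of Lemma~\ref{share}. Schemes (1) and (2) satisfy (S2), and they satisfy (S1) because they live on cliques. Note also that
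\begin{equation}\label{rows}
\begin{gathered}
\text{if $v,v'$ are equal or joined by a non-horizontal edge,}\\
\text{then any two sets holding their respective rows touch.}
\end{gathered}
\end{equation}
Indeed, for some $i$ the sets contain $va_i$ and $v'a_i$, which are equal or adjacent.

The vertices $vb_j$ are pairwise equal or joined by non-horizontal edges. So (S1) for scheme (3) follows from \eqref{rows} and Lemma~\ref{share}, applied to the $N$ pieces with $G'$ complete. Given the pieces, the law of the shares in an unqualified set depends on at most $N/2$ pieces, and these are independent and uniform. This gives (S2) for scheme (3).

It remains to check (S3). For two vertices of type 1 it is \eqref{rows}. For two vertices of type 2 the argument is the same, with horizontal edges. Now let $T$ be qualified for $(v,3)$. It holds the row of some $vb_j$, so by \eqref{rows} it touches every set qualified for $(v,1)$ or for $(v,3)$. If $S$ is qualified for $(v,2)$, there is a $j$ such that $vb_j\in S$ and $T$ holds the row of $vb_j$. Then $T$ contains some $vb_ja_i$, which is equal or adjacent to $vb_j$. Thus (S3) holds, and the output is $G_n$-dependent.

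Finally, let $v$ lie outside all three sets $\alpha(W_l)$. Since $v$ is in no $R(W_l)$, at least $3N/4$ of the shares in (1) are the same in $\z$ and $\z'$. So the symbols at $(v,1)$ agree. The same argument with $C(W_l)$ applies to $(v,2)$. Since $v$ is in no $C(R(W_l))$, at least $3N/4$ indices $j$ are such that $vb_j$ is in no $R(W_l)$. The corresponding pieces in (3) agree, so the symbols at $(v,3)$ agree. Adding the three symbols gives $y_v=y'_v$.
\end{proof}

\begin{lm}[Compression]\label{compress}
There is an encoder from $(\F^{24k})^{V_{n+23}}$ to $(\F^k)^{V_n}$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item It turns $G_{n+23}$-dependent fields into $G_n$-dependent fields.
\item The input symbol at $v$ is determined by the output on a set $\Psi(v)\subseteq V_n$, where $|\Psi(v)|\le2^{39}$ and $\Psi$ commutes with $\Gamma_0$.
\item The first coordinate of each output symbol equals $1$ with probability $2^{-22}$.
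\end{enumerate}
\end{lm}
\begin{proof}
Put $m=n+22$. Share the input symbol at $(g,c)\in V_{m+1}$ additively over $\{g\}\times K(c)$. This set is connected in $P_m$ by Lemma~\ref{lamp}(i). If $(g,c)$ and $(g',c')$ are adjacent in $G_{m+1}$, then $K(c)$ meets $K(c')$ and $g^{-1}g'\in\Sigma_1\cup\Sigma_2$, so the two sets touch. By Lemma~\ref{share}, a $G_{m+1}$-dependent input gives a $P_m$-dependent field. Its symbol at $(g,u)$ is a family of elements of $\F^{24k}$ indexed by $J(u)$.

We write this symbol on $\{g\}\times\Phi(u)\subseteq V_n$. There is enough room, because Lemma~\ref{lamp}(ii) and $k\ge2$ give
\begin{equation}\label{room}
24k\,|J(u)|\le624k\cdot2^{11}\le(k-1)2^{22}=(k-1)|\Phi(u)|.
\end{equation}
To do so equivariantly, fix $d_0\in D_n$ and order the sets $J(\hat d_0)$ and $\Phi(\hat d_0)$. For any $d\in D_n$, transport these orders to $J(\hat d)$ and $\Phi(\hat d)$ by an element of $L$ taking $d_0$ to $d$. By Lemma~\ref{lamp}(iii), the result does not depend on the element chosen.

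Independently for each $(g,u)$, choose $d\in\Phi(u)$ uniformly. Set the first coordinate of the output to $1$ at $(g,d)$ and to $0$ on the rest of $\{g\}\times\Phi(u)$. Using the two orders attached to $d$, list the $24k|J(u)|$ field elements of the symbol, append zeros, and write the list in the remaining $(k-1)|\Phi(u)|$ coordinates. This is possible by \eqref{room}. The sets $\{g\}\times\Phi(u)$ partition $V_n$, so we have defined an encoder, and (iii) holds.

The sets $\{g\}\times\Phi(u)$ are cliques in $G_n$, and those belonging to adjacent vertices of $P_m$ are completely joined. So Lemma~\ref{share} gives (i). The output on $\{g\}\times\Phi(u)$ reveals $d$ and hence the symbol at $(g,u)$. Thus (ii) holds with
\[
\Psi(g,c)=\{g\}\times\bigcup_{u\in K(c)}\Phi(u),
\]
which has at most $26\cdot2^{34}\le2^{39}$ elements.
\end{proof}

Our \emph{code} is the encoder of Lemma~\ref{protect} on $V_{n+23}$, followed by that of Lemma~\ref{compress}. It maps $(\F^k)^{V_{n+23}}$ to $(\F^k)^{V_n}$. We say that $\x$ \emph{encodes} $\y$ if $\x$ is a possible output for $\y$. For $W\subseteq V_n$, put
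\[
W^*=\{v\in V_{n+23}:\Psi(v)\cap W\ne\emptyset\},\qquad\beta(W)=\alpha(W^*).
\]
The two lemmas show that
\begin{equation}\label{decode}
\begin{gathered}
\text{if $\x,\x'$ encode $\y,\y'$ and agree outside $W_1\cup W_2\cup W_3$,}\\
\text{then $\y,\y'$ agree outside $\beta(W_1)\cup\beta(W_2)\cup\beta(W_3)$.}
\end{gathered}
\end{equation}

Call a random subset of $V_n$ a \emph{factor set} if it has the law of a measurable $\Gamma_0$-equivariant function of $\U$. The probability that it contains a given vertex is the same for all vertices, and we call this its density.

\begin{lm}\label{contract}
If $W\subseteq V_n$ is a factor set of density $\eps\le2^{-91}$, then $\beta(W)$ is a factor set of density at most $\eps/2$.
\end{lm}
\begin{proof}
All the operations on sets commute with $\Gamma_0$, so they preserve factor sets. The density $w$ of $W^*$ satisfies $w\le2^{39}\eps\le2^{-52}$.

Take $v=(e,c)\in V_{n+23}$, and write the indicator of $v\in W^*$ as $h(\U)$. For this vertex we have $va_i=a_iv$, so the indicator of $va_i\in W^*$ is $h(a_i^{-1}\U)$. By Lemma~\ref{iid}(ii) and \eqref{gap}, the average of these $N$ indicators has second moment at most $w^2+2^{-52}w\le2^{-51}w$. By Markov's inequality, $R(W^*)$ has density at most $144\cdot2^{-51}w$. The same bound holds for $C(W^*)$. By Markov's inequality again, the density of $C(R(W^*))$ is at most $12$ times that of $R(W^*)$. Hence $\beta(W)$ has density at most
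\[
14\cdot144\cdot2^{-51}w\le2^{11}\cdot2^{-51}\cdot2^{39}\eps=\eps/2.\qedhere
\]
\end{proof}

\subsection{Proofs of the results}

\begin{proof}[Proof of Theorem~\ref{robust}]
Fix $n$ with $2^n\ge|\F|^k$. A \emph{tower} is a sequence $(\x^0,\x^1,\ldots)$ with $\x^j\in(\F^k)^{V_{n+23j}}$, in which each term encodes the next. The towers form a compact set. By \eqref{decode} with empty sets, a tower is determined by its first term. So every term is a continuous function of the first.

\smallskip\noindent\emph{A random tower.} For $q\ge1$, put the zero configuration on all levels $j\ge q$, and apply the code repeatedly to obtain the levels $q-1,\ldots,0$. Take a subsequential weak limit $(\X^0,\X^1,\ldots)$ of the joint laws as $q\to\infty$. The following properties hold at level $j$ for every $q>j$:
\begin{itemize}
\item the field at level $j$ is $\Gamma_0$-invariant and $G_{n+23j}$-dependent;
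\item it encodes the field at level $j+1$;
\item the first coordinate of each of its symbols equals $1$ with probability $2^{-22}$.
\end{itemize}
Each property is closed under weak limits, so each holds for $\X^j$. In particular, $(\X^0,\X^1,\ldots)$ is almost surely a tower.

\smallskip\noindent\emph{A binary field on $\Gamma$.} Fix $v_0\in V_n$. The fibres of the map $\gamma\mapsto\gamma v_0$ from $\Gamma_0$ to $V_n$ have size $2^n$. Identify $\F^k$ with a subset of $\{0,\ldots,2^n\}$. Given $\X^0$, independently for each $v$, put ones on a uniformly random subset of size $X^0_v$ of the fibre over $v$, and zeros on the rest of that fibre. This gives an invariant binary field on $\Gamma_0$.

Join distinct $\gamma,\gamma'\in\Gamma_0$ if $\gamma v_0$ and $\gamma'v_0$ are equal or adjacent in $G_n$. This graph is left-invariant and locally finite, so its edges are the pairs $\{\gamma,\gamma\sigma\}$ with $\sigma$ in a finite set $\Sigma$. It is a dependency graph of the binary field, by Lemma~\ref{share} for writing on cliques.

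Place independent copies of this field on the left cosets of $\Gamma_0$ in $\Gamma$. By $\Gamma_0$-invariance, the resulting law does not depend on the coset representatives, so it is $\Gamma$-invariant. The pairs $\{\gamma,\gamma\sigma\}$ with $\gamma\in\Gamma$ and $\sigma\in\Sigma$ form a dependency graph for it. This is the field for (a).

\smallskip\noindent\emph{A $G$-dependent field.} Let $r$ be the largest word length in $G$ of an element of $\Sigma$. Share the bit at each $\gamma$ additively over the ball of radius $r$ around $\gamma$ in $G$. At a vertex $\gamma'$, index the share received from $\gamma$ by $(\gamma')^{-1}\gamma$. The result is an invariant field with a finite alphabet. The balls around $\gamma$ and $\gamma\sigma$ intersect, so it is $G$-dependent by Lemma~\ref{share}. This is the field for (b).

\smallskip\noindent\emph{The functions $\xi_j$.} Let $\X$ be either field. By counting ones in a fibre, after adding shares in case (b), we recover $\X^0=\pi(\X)$. Here $\pi(\x)_v$ depends only on the coordinates in a set $\Theta(v)\subseteq\Gamma$ of some constant size $M$, and $\Theta$ commutes with $\Gamma_0$. The map $\pi$ is continuous and the first terms of towers form a closed set. Hence $\pi(\x)$ is the first term of a tower $(\x^0,\x^1,\ldots)$ for every $\x\in\mathcal X$.

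Fix $v_j\in V_{n+23j}$, and let $\xi_j(\x)$ be the indicator that the first coordinate of $x^j_{v_j}$ is $1$. This function is continuous on the compact set $\mathcal X$, so it is local, and it satisfies (i).

Put $\eps_0=2^{-91}/M$, and let $W_1,W_2,W_3$ be as in (ii). Define
\[
W_l^0=\{v\in V_n:\Theta(v)\cap W_l\ne\emptyset\},\qquad W_l^{j+1}=\beta(W_l^j).
\]
Each $W_l^0$ is a factor set of density at most $2^{-91}$. By Lemma~\ref{contract}, each $W_l^j$ has density at most $2^{-91-j}$. So with probability at least $1-2^{-j}$, the vertex $v_j$ lies in none of $W_1^j,W_2^j,W_3^j$. If $\x,\x'\in\mathcal X$ agree outside $W_1\cup W_2\cup W_3$, then by \eqref{decode} and induction the $j$th terms of their towers agree outside $W_1^j\cup W_2^j\cup W_3^j$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\X$, $\eps_0$ and $\xi_j$ from Theorem~\ref{robust}, and put $p=2^{-22}$. Let $W$ contain each vertex independently with probability $\eps_0$, independently of $\X$. Obtain $\widetilde\X$ from $\X$ by replacing the symbols in $W$ with independent uniform symbols. The field $\widetilde\X$ is invariant, has uniformly finite energy, and inherits property (a) or (b) from $\X$.

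Suppose that $\widetilde\X$ has the law of $F(\U)$, where $F$ is measurable and equivariant. Obtain $\U'$ by resampling each coordinate with probability $\eta$, and let
\[
\Delta=\{\gamma:F(\U)_\gamma\ne F(\U')_\gamma\}.
\]
The pairs $(U_\gamma,U'_\gamma)$ are i.i.d., so $\Delta$ is a factor of i.i.d. Apply Lemma~\ref{iid}(i) to the indicator of each symbol at $e$. It shows that we can fix $\eta>0$ for which $\Delta$ has density at most $\eps_0$.

Let $\kappa(\tilde\x,\cdot)$ be a regular conditional law of $(\X,W)$ given $\widetilde\X=\tilde\x$. Given $(\U,\U')$, draw $(\X,W)$ from $\kappa(F(\U),\cdot)$, and independently draw $(\X',W')$ from $\kappa(F(\U'),\cdot)$. Both pairs have the original law of $(\X,W)$. Almost surely $\X$ and $\X'$ lie in $\mathcal X$ and agree outside $W\cup W'\cup\Delta$. Theorem~\ref{robust} therefore gives
\begin{equation}\label{upper}
\P\big(\xi_j(\X)\ne\xi_j(\X')\big)\le2^{-j}.
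\end{equation}
On the other hand, let $h_j(\U)=\E[\xi_j(\X)\mid\U]$. By conditional independence and Lemma~\ref{iid}(i),
\[
\Cov\big(\xi_j(\X),\xi_j(\X')\big)=\Cov\big(h_j(\U),h_j(\U')\big)\le(1-\eta)\,p(1-p).
\]
Hence the left side of \eqref{upper} is at least $2\eta p(1-p)$ for every $j$. This is a contradiction for large $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{forest}]
First let $G$ be finite. Root each tree, and number the vertices $1,\ldots,n$ so that each comes after its descendants. Let $p_i$ be the parent of $i$, with $p_i=i$ for a root. For a function $h$ of $\X$, write
\[
M_ih=\E[h\mid X_1,\ldots,X_i]-\E[h\mid X_1,\ldots,X_{i-1}].
\]
The subtree consisting of $i$ and its descendants touches no other vertex except possibly $p_i$. So the conditional law of $(X_j)_{j>i,\,j\ne p_i}$ given $X_1,\ldots,X_i$ does not depend on $X_i$; this is \cite[Lemma 3.2]{zhang}. Consequently $M_ih=0$ whenever $h$ depends on neither $X_i$ nor $X_{p_i}$.

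Fix $W$ and take $h=\E[f\mid\X_{V(G)\setminus W}]$. By orthogonality of martingale differences,
\[
\E(f-h)^2\ge\sum_i\E\big(M_i(f-h)\big)^2\ge\sum_{i:\,\{i,p_i\}\subseteq W}\E(M_if)^2.
\]
Each $i$ appears in the last sum with probability at least $\eps^2$, and $\sum_i\E(M_if)^2=\Var f$. Averaging over $W$ proves the finite case.

If $G$ is infinite, apply the finite case to an increasing sequence of finite induced subgraphs that contain the coordinates of $f$ and exhaust $G$. The result follows by martingale convergence.
\end{proof}

\section{Discussions}

Some of the most direct concentration bounds for dependent fields start from a representation by independent variables, see \cite{paulin,cgt}. Theorem~\ref{main} shows that, beyond the amenable setting, an invariant dependency graph does not guarantee an equivariant representation of any kind. This remains so when all finite configurations have positive probability.

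Each factor of $\Gamma_0$ has its own role in the proof. Non-amenability enters only through \eqref{gap}, which makes every factor set sparse on most rows and columns, with a bound that is uniform over factor sets. Sharing a symbol along $H_1$ does not preserve adjacency in the $H_1$-direction, and the commuting group $H_2$ supplies that adjacency. The finite subgroups of $L$ let the number of symbols per group element decrease from level to level without breaking invariance. This is what allows infinitely many levels to fit in one finite alphabet.

Our theorem therefore covers no torsion-free group. It would be interesting to replace the finite subgroups by random markers and to decide the case of $F_2\times F_2$. Lyons's question for regular trees is also left open. By Proposition~\ref{forest}, a forest-dependent field never has the statistics of Theorem~\ref{robust}, so a counterexample of that kind would need a different obstruction. It is natural to ask whether the couplings of \cite{zhang}, which depend on a choice of root, can instead be made equivariant and used to give a positive answer on trees.

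\end{document}
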